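\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\unf}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{\textit{#1.}}}

\title{A short proof of the minimax risk-fairness trade-off in regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

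\begin{document}
\maketitle

\begin{abstract}
Chzhen and Schreuder determined how much risk must be paid to reduce the
Wasserstein unfairness of a regression function to a fraction $\alpha$ of its
value. Their result consists of a formula for the optimal predictor, a general
minimax lower bound, and matching bounds in a Gaussian linear model with
group-dependent bias. We give a short, self-contained proof of all three parts.
The fairness constraint is handled throughout by one inequality: the square root
of the unfairness is $1$-Lipschitz in the predictor. In the linear model, the
upper bound then follows from three chi-square tail estimates, and the lower
bound from two draws of a Gaussian posterior. We use no Wasserstein geodesics,
singular value estimates, packings or information inequalities. The argument also
proves uniqueness of the optimal predictor, removes an assumption from the
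general lower bound, and improves the constants.
\end{abstract}

\noindent\textit{Keywords:} algorithmic fairness, Demographic Parity, quantile
functions, least squares, minimax analysis.

\section{Introduction}

A prediction rule satisfies Demographic Parity when its output has the same
distribution in every sensitive group. If the groups differ, this requirement
costs accuracy, and one would like to know the price of meeting it only in part.
\citet{CS} gave an exact answer for regression. With a suitable measure $\unf$ of
unfairness, keeping a fraction $\alpha$ of the unfairness of the regression
function $f^*$ costs $(1-\sqrt\alpha)^2\,\unf(f^*)$ in squared risk. When $f^*$
is learned from data, the minimax risk is at least the larger of this cost and
the usual estimation error. In a linear model this bound is attained up to
constants.

The purpose of this note is to prove these results by elementary means. Beyond
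first-course probability and linear algebra, we quote only the usual chi-square
tail bounds. No result on fair regression or optimal transport is assumed, not
even the case $\alpha=0$.

\myparagraph{Notation}
We write $[K]=\{1,\dots,K\}$, $\vee$ and $\wedge$ for maximum and minimum,
$x_+=x\vee0$, and $|\cdot|$ for the Euclidean norm. A law $\nu$ on $\R$ has
distribution function $F_\nu$ and quantile function $F_\nu^{-1}$. On the set
$\mathcal P_q(\R)$ of laws with a finite $q$-th moment, $\sW_q^q(\mu,\nu)$ is the
infimum of $\E|A-B|^q$ over all pairs with $A\sim\mu$ and $B\sim\nu$. Statements
of \citet{CS} are numbered as in the arXiv version.

\section{Problem statement and contributions}

Let $X\in\R^p$ be a feature vector, $S\in[K]$ a sensitive attribute, and
$f^*(X,S)$ the conditional mean of a real response. Fix weights $w_s\ge 0$ with
sum one. Groups of weight zero play no role, so we discard them. A predictor is a
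measurable map $f:\R^p\times[K]\to\R$. Its norm and its risk are given by
\[
 \|f\|^2=\sum_{s=1}^K w_s\,\E\big[f(X,S)^2\mid S=s\big],
 \qquad \risk(f)=\|f-f^*\|^2 .
\]
We always suppose that $\|f^*\|<\infty$. The next assumption is needed only for
the description of the optimal predictor.

\begin{assumption}\label{as:atomless}
None of the laws $\nu_s^*=\Law(f^*(X,S)\mid S=s)$, $s\in[K]$, has an atom.
\end{assumption}

\subsection{The fairness constraint}

Following \citet{CS}, define the unfairness of a predictor of finite norm by
\[
 \unf(f)=\min_{\nu\in\mathcal P_2(\R)}\sum_{s=1}^K
 w_s\,\sW_2^2\big(\Law(f(X,S)\mid S=s),\,\nu\big),
\]
and put $\unf(f)=\infty$ for all other predictors. For $\alpha\in[0,1]$, an
\emph{oracle $\alpha$-relative improvement} is a solution of
\begin{equation}\label{eq:problem}
 \min\big\{\risk(f)\,:\,\unf(f)\le\alpha\,\unf(f^*)\big\}.
\end{equation}

\subsection{Contributions}

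The main result of \citet{CS} comes in three parts. We prove each of them at full
strength.

\myparagraph{The oracle}
Theorem~\ref{thm:oracle} solves Problem~\eqref{eq:problem} and contains their
Proposition~4.1 and Lemma~4.5. The original proof solves a barycenter problem in
an abstract metric space, applies the solution along Wasserstein geodesics, and
carries it back to predictors. We apply a Lipschitz inequality from the two ends
of a line segment of predictors. The same proof covers $\ell_q$ losses, which is
their Theorem~G.2; see Appendix~\ref{app:q}.

\myparagraph{The general lower bound}
Theorem~\ref{thm:generic} contains their Theorem~5.3. It follows directly from
the Lipschitz inequality, so it needs neither the oracle nor
Assumption~\ref{as:atomless}.

\myparagraph{The linear model}
Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:lower}
contain their Theorems~6.4 and~6.5 and Corollary~6.6. For the upper bound, one
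rotation of the sample replaces a fixed design analysis and its transfer to
random design by singular value estimates. For the lower bound, Markov's
inequality under a Gaussian prior replaces a Varshamov--Gilbert packing and a
Fano-type lemma.

\medskip
Section~7 of their paper studies a separate post-processing algorithm, which we
do not consider.

\section{Prior and related works}

The framework, the statements and the estimator used below are due to
\citet{CS}. Our tools are classical, and what we contribute is the shorter route
through them.

\subsection{Fair regression and transport}

The case $\alpha=0$ was solved by \citet{CDHOP} and \citet{LLR}, who bound the
risk from below by Wasserstein distances, as we do. That barycenters on the line
are obtained by averaging quantiles is well known \citep{AC}. Partial repair by
interpolation appears in \citet{Feldman} and \citet{Chiappa}. The triangle
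inequality behind our Lipschitz bound also drives Lemma~4.3 of \citet{CS} and the
two-group lower bounds of \citet{Zhao}. Appendix~D of \citet{CS} contains the
Lipschitz bound for affine predictors.

Among later works, \citet{XS} describe a related Pareto frontier in any dimension
through geodesics. \citet{LGVL} reuse the abstract lemma of \citet{CS}, and
\citet{LDFGL} recover the penalized form of the oracle for two groups by a
reduction to optimal transport. The argument closest to our
Section~\ref{sec:oracle} is that of \citet{WZW}. For bounded predictions, they
pass to a constrained transport problem and then to quantile functions. For two
groups, they solve it by shrinking the gap between the two quantile functions. We
use the same coordinates, but we verify optimality directly among predictors, for
any number of groups and without boundedness.

\subsection{Least squares with random design}

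The exact law of the least-squares risk under Gaussian design was obtained by
\citet{BF} without intercept and by \citet[Proposition~2.1]{Leeb} with one
intercept. Lemma~\ref{lem:law} is the version with $K$ intercepts. Gaussian
priors give exact minimax results for least squares, both in expectation
\citep{Mourtada} and for quantiles of the risk \citep{EME}. We borrow this
Bayesian approach. Since exact constants are not needed, a single prior suffices,
together with the standard device of comparing two posterior draws.

\section{The oracle $\alpha$-relative improvement}\label{sec:oracle}

Let $\rho(x,s)=F_{\nu_s^*}(f^*(x,s))$ be the rank of an individual within its
group, and put
\[
 f_0^*=\sum_{s'=1}^K w_{s'}\,F^{-1}_{\nu^*_{s'}}\circ\rho,
 \qquad
 f_\alpha^*=\sqrt\alpha\,f^*+(1-\sqrt\alpha)\,f_0^* .
\]

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{as:atomless}, for every $\alpha\in[0,1]$ the predictor
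$f_\alpha^*$ solves Problem~\eqref{eq:problem}, and every solution equals it
almost everywhere. Moreover,
\[
 \risk(f_\alpha^*)=(1-\sqrt\alpha)^2\,\unf(f^*)
 \qquad\text{and}\qquad
 \unf(f_\alpha^*)=\alpha\,\unf(f^*).
\]
\end{theorem}

\subsection{A Lipschitz lemma}

Consider the space of functions $h:(0,1)\times[K]\to\R$ with norm given by
$\|h\|^2=\sum_s w_s\int_0^1h(v,s)^2\dd v<\infty$. Let $V$ be the subspace of
functions that do not depend on $s$. For a predictor $f$, let $Q_f(\cdot,s)$ be
the quantile function of $f(X,S)$ given $S=s$, and let
$\bar Q_f(v)=\sum_s w_sQ_f(v,s)$.

\begin{lemma}\label{lem:lip}
For all predictors $f,g$ of finite norm,
\begin{gather}
 \unf^{1/2}(f)=\|Q_f-\bar Q_f\|=\dist(Q_f,V),\label{eq:dist}\\
 \big|\unf^{1/2}(f)-\unf^{1/2}(g)\big|\le\|Q_f-Q_g\|\le\|f-g\|.\label{eq:lip}
\end{gather}
\end{lemma}

\begin{proof}
On the line it is optimal to match equal quantiles (Lemma~\ref{lem:monotone}).
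This gives the last inequality in~\eqref{eq:lip}. It also shows that
$\unf^{1/2}(f)$ is the distance from $Q_f$ to the subset
$\{F_\nu^{-1}:\nu\in\mathcal P_2(\R)\}$ of $V$. For each $v$, the number
$\bar Q_f(v)$ minimizes $y\mapsto\sum_sw_s|Q_f(v,s)-y|^2$, so $\bar Q_f$ is a
nearest point to $Q_f$ in all of $V$. Being non-decreasing, it belongs to the
subset. This proves~\eqref{eq:dist}. The first inequality in~\eqref{eq:lip}
follows, because the distance to a set is $1$-Lipschitz.
\end{proof}

Taking $g=f^*$ in~\eqref{eq:lip} gives, for every predictor $f$,
\begin{equation}\label{eq:price}
 \unf(f)\le\alpha\,\unf(f^*)
 \quad\Longrightarrow\quad
 \risk(f)\ge(1-\sqrt\alpha)^2\,\unf(f^*).
\end{equation}

\subsection{The trade-off on the population level}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Write $a=\sqrt\alpha$, $u=\unf^{1/2}(f^*)$ and $Q=Q_{f^*}$.

\emph{Optimality.} By Assumption~\ref{as:atomless}, the rank $\rho$ is uniform on
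$(0,1)$ in every group. Almost surely in group $s$, we have $f^*=Q(\rho,s)$ and
$f_0^*=\bar Q(\rho)$. Hence $\unf(f_0^*)=0$, and
$\|f^*-f_0^*\|=\|Q-\bar Q\|=u$ by~\eqref{eq:dist}. The point $f_\alpha^*$ is
therefore at distance $(1-a)u$ from $f^*$ and at distance $au$ from $f_0^*$.
Applying~\eqref{eq:lip} to these two pairs yields
\[
 u-(1-a)u\;\le\;\unf^{1/2}(f_\alpha^*)\;\le\;0+au .
\]
Both identities of the theorem follow, and $f^*_\alpha$ is optimal
by~\eqref{eq:price}.

\emph{Uniqueness.} Let $f$ be a solution. Then $Q_f$ lies in the convex set
$C=\{h:\dist(h,V)\le au\}$. As $\dist(Q,V)=u$,
\[
 (1-a)u\le\dist(Q,C)\le\|Q_f-Q\|\le\|f-f^*\|=(1-a)u ,
\]
so equality holds throughout. Thus $Q_f$ is the point of $C$ nearest to $Q$,
which is unique because the norm is strictly convex. The equality case of
Lemma~\ref{lem:monotone} then gives $f=Q_f(\rho,s)$ almost surely in each group
$s$, which determines $f$.
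\end{proof}

\section{Minimax setup and generic lower bound}

Let the sample have law $\Pb_{(f^*,\theta)}$, where
$(f^*,\theta)\in\mathcal F\times\Theta$ and $\theta$ is a nuisance parameter. For
$\alpha\in[0,1]$ and $t'\in(0,1)$, an estimator $\hat f$ is called
\emph{$(\alpha,t')$-valid} if, under every $\Pb_{(f^*,\theta)}$, the event
$\unf(\hat f)\le\alpha\,\unf(f^*)$ has probability at least $1-t'$.

\begin{theorem}\label{thm:generic}
Let $\delta_n>0$ and $t\in(0,1)$ be such that every estimator satisfies
$\sup_{(f^*,\theta)}\Pb_{(f^*,\theta)}(\risk(\hat f)\ge\delta_n)\ge t$. Then
every $(\alpha,t')$-valid estimator satisfies
\[
 \sup_{(f^*,\theta)\in\mathcal F\times\Theta}\Pb_{(f^*,\theta)}
 \Big(\risk(\hat f)\ge\delta_n\vee(1-\sqrt\alpha)^2\,\unf(f^*)\Big)
 \ge t\wedge(1-t').
\]
\end{theorem}

\begin{proof}
Fix $(f^*,\theta)$. Both thresholds are deterministic, so the probability in the
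display is the smaller of the probabilities of reaching each of them.
By~\eqref{eq:price} and validity, it is at least
$\Pb_{(f^*,\theta)}(\risk(\hat f)\ge\delta_n)\wedge(1-t')$. Now take the
supremum.
\end{proof}

\section{Application to the linear model with systematic bias}\label{sec:linear}

Let $p,K\ge1$. In group $s$ we have $n_s\ge1$ observations of $(X,Y)$, where
\[
 Y=\langle X,\beta^*\rangle+b_s^*+\xi,\qquad
 X\sim\cN(0,\Sigma),\quad \xi\sim\cN(0,\sigma^2).
\]
All features and noise variables are independent, $\Sigma$ is positive definite,
and $\sigma>0$ is known. Put $n=\sum_sn_s$, $w_s=n_s/n$ and $d=p+K$. Let
$(\hat\beta,\hat b)$ be the ordinary least-squares estimator. For $\tau\in[0,1]$,
\citet{CS} consider
\[
 \hat f_\tau(x,s)=\langle x,\hat\beta\rangle+\bar b+\sqrt\tau\,(\hat b_s-\bar b),
 \qquad \bar b=\sum_{s=1}^Kw_s\hat b_s .
\]
The features have the same law in every group, so
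$(Q_{\hat f_\tau}-\bar Q_{\hat f_\tau})(v,s)=\sqrt\tau\,(\hat b_s-\bar b)$. With
$\hat u=\big(\sum_sw_s(\hat b_s-\bar b)^2\big)^{1/2}$, Eq.~\eqref{eq:dist} and the
definition of $\hat f_\tau$ give
\begin{equation}\label{eq:segment}
 \unf^{1/2}(\hat f_\tau)=\sqrt\tau\,\hat u,
 \qquad
 \|\hat f_\tau-\hat f_1\|=(1-\sqrt\tau)\,\hat u .
\end{equation}
The two theorems of this section are proved in Appendix~\ref{app:linear}.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $\alpha\in[0,1]$, $t\ge0$, $n\ge16d+25t$ and
$\varepsilon\ge\sigma\sqrt{(4d+12t)/n}$. Set
$\hat\tau=\alpha(1-\varepsilon/\hat u)^2$ if $\hat u>\varepsilon$, and
$\hat\tau=0$ otherwise. With probability at least $1-3e^{-t}$,
\[
 \unf(\hat f_{\hat\tau})\le\alpha\,\unf(f^*)
 \qquad\text{and}\qquad
 \risk^{1/2}(\hat f_{\hat\tau})\le2\varepsilon+(1-\sqrt\alpha)\,\unf^{1/2}(f^*).
\]
\end{theorem}

\begin{remark}
Theorem~6.4 of \citet{CS} concerns this estimator with the admissible choice
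\[
 \varepsilon^2=\frac{\sigma^2}{n}\Big(8d+16(\sqrt p+\sqrt K)\sqrt t+32t\Big).
\]
It has $2(1+\sqrt\alpha)\varepsilon$ in place of $2\varepsilon$, and
$1-4e^{-t/2}$ in place of $1-3e^{-t}$. Its hypothesis is
\[
 \sqrt n\ge\frac{2(\sqrt p+\sqrt t)}{\kappa-\sqrt{\kappa^2-3}},
 \qquad
 \kappa=\frac{4\sqrt K+5\sqrt t+6\sqrt p}{\sqrt p+\sqrt t}\ge5 .
\]
Since $\kappa-\sqrt{\kappa^2-3}=3/(\kappa+\sqrt{\kappa^2-3})\le2/\kappa$, this
implies $\sqrt n\ge4\sqrt K+5\sqrt t+6\sqrt p$, and so $n\ge16d+25t$. Their
theorem thus follows from Theorem~\ref{thm:upper}.
\end{remark}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For all group sizes, every fixed $\Sigma$, every $t\ge0$ and every estimator
$\hat f$,
\[
 \sup_{(\beta^*,b^*)\in\R^p\times\R^K}\Pb_{(\beta^*,b^*)}
 \Big(\risk(\hat f)\ge\frac{\sigma^2(d\vee8t)}{32\,n}\Big)\ge\frac{e^{-t}}{12}.
\]
\end{theorem}

Inserting this in Theorem~\ref{thm:generic} gives the bound under the fairness
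constraint.

\begin{corollary}\label{cor:lower}
Let $\alpha\in[0,1]$, $t\ge0$ and $t'\le1-e^{-t}/12$. Every $(\alpha,t')$-valid
estimator satisfies
\[
 \sup_{(\beta^*,b^*)\in\R^p\times\R^K}\Pb_{(\beta^*,b^*)}
 \Big(\risk(\hat f)\ge\frac{\sigma^2(d\vee8t)}{32\,n}
 \vee(1-\sqrt\alpha)^2\,\unf(f^*)\Big)\ge\frac{e^{-t}}{12}.
\]
\end{corollary}

Theorem~6.5 and Corollary~6.6 of \citet{CS} are these statements with the
threshold $\sigma^2(\sqrt d+\sqrt{32t})^2/(1536\,n)$. As
$(\sqrt d+\sqrt{32t})^2\le9(d\vee8t)$, they follow, with $288$ in place of
$1536$. Theorem~\ref{thm:upper} and Corollary~\ref{cor:lower} together identify
the minimax rate, up to absolute constants, as
\[
 \frac{\sigma^2(p+K+t)}{n}\;\vee\;(1-\sqrt\alpha)^2\,\unf(f^*).
\]

\section{Conclusion}

Moving a predictor by a distance $r$ changes the square root of its unfairness by
at most $r$, and the segment from $f^*$ to $f_0^*$ attains this speed. This gives
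the oracle, the general lower bound, and the safety margin $\varepsilon$ of the
estimator. What remains of the minimax analysis is a question about ordinary
linear regression, which the Gaussian model lets us answer by direct computation.

\appendix

\section{Reminder}

\subsection{Matching quantiles}

The following fact and its proof are classical; see \citet{CSS}. The main text
uses only $q=2$.

\begin{lemma}\label{lem:monotone}
Let $q\ge1$, and let $A,B$ be real random variables with finite $q$-th moments
and distribution functions $F,G$. Then
\[
 \E|A-B|^q\ge\int_0^1|F^{-1}(v)-G^{-1}(v)|^q\dd v=\sW_q^q(\Law A,\Law B).
\]
If equality holds, $q>1$ and $F$ is continuous, then $B=G^{-1}(F(A))$ almost
surely.
\end{lemma}

\begin{proof}
Put $J(x,y)=\mathbf 1\{A\le x,\,B>y\}+\mathbf 1\{B\le x,\,A>y\}$. Then
$|A-B|=\int J(x,x)\dd x$ and, for $q>1$,
\[
 |A-B|^q=q(q-1)\iint_{x<y}(y-x)^{q-2}J(x,y)\dd x\dd y .
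\]
If $H$ is the distribution function of $(A,B)$, then
$\E J(x,y)=F(x)+G(x)-H(x,y)-H(y,x)$. We always have $H(x,y)\le F(x)\wedge G(y)$,
with equality for the pair $(F^{-1}(U),G^{-1}(U))$, where $U$ is uniform on
$(0,1)$. This proves the first claim. For $q>1$, equality of the costs forces
$H(x,y)=F(x)\wedge G(y)$ almost everywhere, hence everywhere by right continuity.
So $(A,B)$ has the law of $(F^{-1}(U),G^{-1}(U))$. Finally, $U=F(F^{-1}(U))$ when
$F$ is continuous.
\end{proof}

\subsection{Chi-square tails}

By \citet[Lemma~1]{LM}, for $k\ge1$ and $t\ge0$,
\begin{equation}\label{eq:LM}
 \Pb\big(\chi_k^2\ge k+2\sqrt{kt}+2t\big)\le e^{-t},
 \qquad
 \Pb\big(\chi_k^2\le k-2\sqrt{kt}\big)\le e^{-t}.
\end{equation}
The first threshold is at most $2k+3t$. In the other direction, for $d\ge2$,
\begin{equation}\label{eq:anti}
 \Pb\big(\chi_d^2\ge(d/4)\vee2t\big)\ge e^{-t}/3 .
\end{equation}
Indeed, $\Pb(\chi_d^2\ge2t)\ge\Pb(\chi_2^2\ge2t)=e^{-t}$, and the one-sided
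Chebyshev inequality gives $\Pb(\chi_d^2\le d/4)\le2d/(2d+9d^2/16)<2/3$.

\section{Proofs for Section~\ref{sec:linear}}\label{app:linear}

Denote the predictor $\langle x,\beta\rangle+b_s$ by $f_\gamma$, where
$\gamma=\sigma^{-1}\big(\Sigma^{1/2}\beta,(\sqrt{w_s}\,b_s)_{s\in[K]}\big)\in\R^d$.
Because $X$ is centered, $\|f_\gamma-f_{\gamma'}\|=\sigma|\gamma-\gamma'|$. When
$f^*=f_\gamma$, the vector $\mathbf Y$ of all responses satisfies
\[
 \mathbf Y/\sigma=D\gamma+\zeta,\qquad D=[\,Z,\ \sqrt n\,L\,].
\]
Here $Z\in\R^{n\times p}$ is the feature matrix multiplied by $\Sigma^{-1/2}$,
and the entries of $Z$ and $\zeta$ are independent standard Gaussians. The
columns of $L\in\R^{n\times K}$ are the group indicators scaled to unit length.
They are orthonormal, so $\E[D^\top D]=nI_d$.

\subsection{Auxiliary result for Theorem~\ref{thm:upper}}

\begin{lemma}\label{lem:law}
Let $n\ge d$ and $m=n-d+1$. Then, with three independent chi-square variables,
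\[
 \frac{\risk(\hat f_1)}{\sigma^2}\overset{d}{=}T+(1+T)\frac{\chi_K^2}{n},
 \qquad T=\frac{\chi_p^2}{\chi_m^2}.
\]
\end{lemma}

\begin{proof}
Use an orthonormal basis of $\R^n$ that starts with the columns of $L$. Splitting
off the first $K$ coordinates divides $Z$ and $\zeta$ into independent standard
Gaussian blocks $Z_1,Z_2$ and $\zeta_1,\zeta_2$. The least-squares error
$\hat\gamma-\gamma=(e_1,e_2)\in\R^p\times\R^K$ minimizes
\[
 |\zeta_1-Z_1e_1-\sqrt n\,e_2|^2+|\zeta_2-Z_2e_1|^2 .
\]
The matrix $M=Z_2^\top Z_2$ is almost surely invertible, so
$e_1=M^{-1}Z_2^\top\zeta_2$ and $\sqrt n\,e_2=\zeta_1-Z_1e_1$. Given $e_1$, the
vector $\sqrt n\,e_2$ has law $\cN(0,(1+|e_1|^2)I_K)$. Since
$\risk(\hat f_1)/\sigma^2=|e_1|^2+|e_2|^2$, it remains to show that $|e_1|^2$ has
the law of $T$.

Given $Z_2$, we have $e_1\sim\cN(0,M^{-1})$. Take $z\sim\cN(0,I_p)$ independent
of $M$. The law of $M$ is invariant under orthogonal conjugation, hence
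\[
 |e_1|^2\overset{d}{=}z^\top M^{-1}z\overset{d}{=}|z|^2\,(M^{-1})_{11}.
\]
By the Schur complement formula, $1/(M^{-1})_{11}$ is the squared distance in
$\R^{n-K}$ from the first column of $Z_2$ to the span of the other $p-1$ columns.
Its law is therefore $\chi^2_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The hypothesis on $n$ gives $m-2\sqrt{mt}\ge\frac{15}{16}n-\frac25n\ge n/2$.
By~\eqref{eq:LM}, with probability at least $1-3e^{-t}$, the variables in
Lemma~\ref{lem:law} satisfy
\[
 \chi_p^2\le2p+3t,\qquad\chi_K^2\le2K+3t,\qquad\chi_m^2\ge n/2 .
\]
In that case $T\le(4p+6t)/n\le1$, and so $T+(1+T)\chi^2_K/n\le(4d+12t)/n$. Thus
$\|\hat f_1-f^*\|\le\varepsilon$ with probability at least $1-3e^{-t}$.

Work on this event, and write $a=\sqrt\alpha$ and $u=\unf^{1/2}(f^*)$.
By~\eqref{eq:lip}, $\hat u\le u+\varepsilon$. Then~\eqref{eq:segment} gives
\begin{align*}
 \unf^{1/2}(\hat f_{\hat\tau})&=a(\hat u-\varepsilon)_+\le au,\\
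 \|\hat f_{\hat\tau}-\hat f_1\|&=\hat u-a(\hat u-\varepsilon)_+
 \le(1-a)\hat u+a\varepsilon\le(1-a)u+\varepsilon .
\end{align*}
Adding $\|\hat f_1-f^*\|\le\varepsilon$ to the last line bounds the risk. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $\gamma\sim\cN(0,I_d/n)$ independently of $(D,\zeta)$. Given the data,
$\gamma$ is Gaussian with covariance $\Lambda^{-1}$, where
$\Lambda=nI_d+D^\top D$. Let $\gamma'$ be a second, conditionally independent
draw from this posterior. Then $\gamma$ and $\gamma'$ have the same joint law
with the data, and $\gamma-\gamma'=\sqrt2\,\Lambda^{-1/2}z$ with
$z\sim\cN(0,I_d)$ independent of the data.

If $|\gamma-\gamma'|\ge2r$, then $\hat f$ is at distance at least $\sigma r$ from
$f_\gamma$ or from $f_{\gamma'}$. These two events have the same probability, and
a supremum is at least a prior average. Hence
\[
 \sup_{(\beta^*,b^*)}\Pb_{(\beta^*,b^*)}\big(\risk(\hat f)\ge\sigma^2r^2\big)
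 \ge\tfrac12\,\Pb\big(|\gamma-\gamma'|\ge2r\big)
 =\tfrac12\,\Pb\big(z^\top\Lambda^{-1}z\ge2r^2\big).
\]
Since $\E\Lambda=2nI_d$, Markov's inequality shows that, given $z$, we have
$z^\top\Lambda z\le4n|z|^2$ with probability at least $1/2$. When this happens,
the Cauchy--Schwarz inequality gives
\[
 z^\top\Lambda^{-1}z\ge\frac{|z|^4}{z^\top\Lambda z}\ge\frac{|z|^2}{4n}.
\]
The supremum is thus at least $\frac14\Pb(\chi_d^2\ge8nr^2)$. Take
$r^2=(d\vee8t)/(32n)$ and apply~\eqref{eq:anti}. \qed

\section{Extension to $\ell_q$ losses}\label{app:q}

Fix $q\in[1,\infty)$. Replace both norms by their weighted $L^q$ versions, put
$\risk_q(f)=\|f-f^*\|^q$, and define $\unf_q$ with $\sW_q^q$ and
$\mathcal P_q(\R)$ in place of $\sW_2^2$ and $\mathcal P_2(\R)$.

\begin{theorem}
Let Assumption~\ref{as:atomless} hold, with all $\nu_s^*\in\mathcal P_q(\R)$. Let
$c:(0,1)\to\R$ be measurable and such that $c(v)$ minimizes
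$y\mapsto\sum_sw_s|F^{-1}_{\nu_s^*}(v)-y|^q$ for each $v$. For $\alpha\in[0,1]$,
the predictor
\[
 f^*_{\alpha,q}=\alpha^{1/q}f^*+(1-\alpha^{1/q})\,c\circ\rho
\]
minimizes $\risk_q(f)$ subject to $\unf_q(f)\le\alpha\,\unf_q(f^*)$. It satisfies
\[
 \risk_q(f^*_{\alpha,q})=(1-\alpha^{1/q})^q\,\unf_q(f^*)
 \qquad\text{and}\qquad
 \unf_q(f^*_{\alpha,q})=\alpha\,\unf_q(f^*).
\]
For $q>1$ it is the only minimizer, up to null sets.
\end{theorem}

\begin{proof}
Redefine $\bar Q_f(v)$ as the smallest minimizer of
$y\mapsto\sum_sw_s|Q_f(v,s)-y|^q$. If $\psi$ is the right derivative of
$|\cdot|^q$, this is the smallest $y$ with $\sum_sw_s\psi(y-Q_f(v,s))\ge0$. As
$\psi$ and the $Q_f(\cdot,s)$ are non-decreasing, so is $\bar Q_f$. It has finite
norm, because $\|Q_f-\bar Q_f\|\le\|Q_f\|$. The proof of Lemma~\ref{lem:lip} used
no other property of $\bar Q_f$, so the lemma holds for $\unf_q^{1/q}$. In
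particular, $\|Q_{f^*}-c\|=\|Q_{f^*}-\bar Q_{f^*}\|=\unf_q^{1/q}(f^*)$. The proof
of Theorem~\ref{thm:oracle} now applies with $a=\alpha^{1/q}$,
$u=\unf_q^{1/q}(f^*)$ and $c$ in place of $\bar Q$. Only its uniqueness step
requires $q>1$.
\end{proof}

\end{document}
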